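\documentclass[twoside]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Worst-Case Escalation Time of Interval and Narayana Dose-Finding Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interval design converges almost surely to the maximum tolerated dose (MTD) when the MTD's toxicity rate is interior to the design's interval and all other rates lie outside it. We ask how many subjects it can treat, under this same condition, before it first tries the MTD. We take single-subject cohorts, a start at the lowest of $m$ levels, a fixed target $p\le 1/2$, and an interval of width $w$ with lower endpoint at least $p/2$, and we let $m\to\infty$. In the worst case over dose-toxicity curves, the logarithm of this number is to first order distributed as $\min\{\pi\sqrt m\,M,\ 2\log(m/w)\}$, where $M$ is the maximum absolute value of Brownian motion on $[0,1]$. Thus no bound of order $e^{o(\sqrt m)}$ holds for all widths, and the width $1/m$ proposed by Oron, Azriel and Hoff has worst case $m^{4+o(1)}$. At that width $m^{2+o(1)}$ subjects are needed even when adjacent rates differ by order $1/m$ and order $m$ levels lie below the MTD. In these two settings the short-memory biased-coin design needs $O(m^2)$ and $O(m\log m)$ subjects on average. For Narayana's design for the median, which has no width to tune, the worst-case logarithm is asymptotically $\pi\sqrt m\,M$. On a curve flat at the target, that design's level after any given number of moves has exactly the law of Sinai's random walk in an arcsine environment.

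\medskip\noindent
Keywords: Adaptive Designs, Arcsine Law, Cumulative Cohort Design, Dose Finding, Narayana Design, Sinai's Walk, Up-and-Down
\end{abstract}

\section{Introduction}

A dose-finding experiment treats subjects in sequence, on a ladder of $m$ dose levels whose toxicity rates follow an unknown increasing curve $F$. Its aim is the maximum tolerated dose (MTD), the level whose rate is nearest to a target $p$. For safety the experiment usually begins at the bottom of the ladder, so the design has to climb to the MTD before it can learn anything there.

``Short-memory'' designs, such as those of the up-and-down family, choose each step from the latest outcomes. ``Long-memory'' designs use accumulated toxicity frequencies. Among the latter is the interval design \citep{YuanChappell04,IvanovaEtAl07}, which moves up, stays or moves down according as the frequency at the current level is below, inside or above a fixed interval around $p$. \citet{OronEtAl09,OronEtAl11} proved that its allocations converge almost surely to the MTD when the interval isolates that level's rate. The 2009 article proposes a total width of $1/m$, and argues informally that long memory makes a design slow to correct its early mistakes.

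Our subject is how far this convergence theorem can be made quantitative. The time at which allocations settle depends on how close the MTD's own rate is to the interval's endpoints. We study a more basic quantity that does not: the {\it escalation time} $\tau$, the number of subjects treated before the MTD is first allocated. Every guarantee on the time to convergence must allow for $\tau$. For single-subject cohorts, a fixed $p\le1/2$ and a lower endpoint of at least $p/2$, we determine the first-order asymptotics of $\log\tau$ as $m\to\infty$, in the worst case over the curves whose MTD the interval isolates. The answer for $\tau$ runs from $m^{2+o(1)}$ for a fixed interval, through $m^{4+o(1)}$ for width $1/m$, to an exponential in $\sqrt m$ for exponentially narrow intervals. The last rate also holds for Narayana's design for the median, whose early-stage behavior \citet{OronEtAl09} single out as undesirable.

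The closest earlier results known to us are these:
\begin{itemize}
\item Almost-sure convergence theorems of the same kind are available for the Bayesian optimal interval design \citep{LiuYuan15} and the keyboard design \citep{PanEtAl17}. \citet{IvanovaEtAl03} show that Narayana's design eventually alternates around the target. In all of these the curve is fixed and the sample size grows.
\item \citet{AzrielEtAl11} prove that a design which always treats at its estimated MTD cannot be strongly consistent for every curve. This limits where a design can converge, rather than how soon.
\item \citet{OronHoff13} study the small-sample behavior of long-memory designs numerically. For up-and-down designs, convergence rates follow from Markov chain calculations \citep{Oron07}.
\item \citet{Sinai82} showed that a recurrent one-dimensional random walk in a random environment travels a distance of order $(\log n)^2$ in $n$ steps. We borrow the method of counting crossings backwards from the destination, due in that setting to \citet{KestenEtAl75} and developed for self-interacting walks by \citet{Toth96}. We also use pre-drawn lists of instructions as in \citet{DiaconisFulton91}, and our Lemma~\ref{lem:reflect} is a limit theorem of the type introduced by \citet{Lamperti62}.
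\end{itemize}
To our knowledge, the dependence of the escalation time on $m$ and on the width has not been determined before, nor has the link between these designs and Sinai's walk been noticed.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Designs}

The levels are $d_1<\dots<d_m$, with toxicity rates $F_u\equiv F(d_u)$. The MTD is $d_{u^*}$, where $u^*$ minimizes $|F_u-p|$. Subjects are treated one at a time, the first at $d_1$, and a subject treated at $d_u$ has a toxicity with probability $F_u$, independently of the past. The toxicity frequency observed so far at $d_u$ is $\hat F_u$. The target $p\in(0,1/2]$ is fixed throughout. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

\begin{definition}\label{def:designs}
Let $d_u$ be the level just administered.

(i) An ``interval design'' has endpoints $a,b$ with $p/2\le a<p<b<1$, and width $w\equiv b-a$. It moves up one level if $\hat F_u\le a$, moves down one level if $\hat F_u\ge b$, and otherwise stays.

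(ii) The ``Narayana design'' has target $p=1/2$. It moves up one level if $\hat F_u<1/2$ and the last outcome was non-toxic, moves down one level if $\hat F_u>1/2$ and the last outcome was toxic, and otherwise stays. For this design we put $a\equiv1/2$.

In both designs, a move that would leave the ladder repeats the current level.
\end{definition}

Theorem 1(i) of \citet{OronEtAl09} states that the interval design converges almost surely to $d_{u^*}$ if
\begin{equation}\label{eq:cond}
F_1<\dots<F_m,\qquad F_{u^*}\in(a,b),\qquad F_u\notin[a,b]\ \text{ for all }u\ne u^*.
\end{equation}

Some versions of the interval design replace $\hat F_u$ by its isotonic regression $q_u$ over the levels tried, weighted by sample size. This changes no decision, so our results cover those versions as well. Suppose that all decisions so far have agreed. Each tried level below $d_u$ was last left upwards and has frequency at most $a$. Likewise each tried level above $d_u$ has frequency at least $b$. Now $q_u$ is the maximum over $s\le u$ of the minimum over $t\ge u$ of the pooled frequency of levels $s,\dots,t$ \citep{RobertsonEtAl88}. Hence $\min(\hat F_u,b)\le q_u\le\max(\hat F_u,a)$, and the next decision agrees too.

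\subsection{Escalation Time}

Recall that $\tau$ counts the subjects treated before $d_{u^*}$ is first allocated. Its worst-case tail is
\[
G_m(t)\equiv\sup_F\ \Pr(\tau>t).
\]
For an interval design the supremum is over curves on $m$ levels satisfying (\ref{eq:cond}). For the Narayana design it is over all strictly increasing curves on $m$ levels. In both cases $F_u<a$ for all $u<u^*$.

Draw in advance, independently for each level, the outcomes $Y_1,Y_2,\ldots$ of the subjects who will be treated there. The decision after the $j$-th of them depends only on $Y_1,\dots,Y_j$. So each level carries its own infinite {\it list} of instructions ``up'', ``down'' and ``stay'', and the lists are independent. For an integer $z\ge1$, let $N(z)$ be the position of the $z$-th up in a list, and let $D(z)$ be the number of downs before it. If the level's rate is at most $a$, both are almost surely finite. Indeed, the sums $\sum_{k\le j}(Y_k-a)$ are then unbounded below, and each new negative minimum gives an up. Both functions are nondecreasing, and $N(z)\ge z+D(z)$.

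When studying the first passage to $d_{r+1}$, we number the lists downwards: list $i$ belongs to $d_{r-i}$, for $i=0,\dots,r-1$. Define
\begin{equation}\label{eq:chain}
Z_0\equiv1,\qquad Z_{i+1}\equiv1+D_i(Z_i).
\end{equation}
Since list $i$ is independent of $Z_0,\dots,Z_i$, this is a Markov chain.

\begin{lemma}\label{lem:chain}
For either design:

(i) If $r\ge1$ and $F_1,\dots,F_r\le a$, the number of subjects treated before $d_{r+1}$ is first allocated is almost surely $\sum_{i<r}N_i(Z_i)$. This is at least $\max_{i\le r}Z_i$.

(ii) $G_m(t)=\Pr(\tau^\flat>t)$, where $\tau^\flat$ is the sum in (i) for $r=m-1$ and $F_1=\dots=F_r=a$.
\end{lemma}

\begin{proof}
(i) The design reaches $d_{r+1}$, since otherwise the highest level used infinitely often would send infinitely many subjects one level higher. Until that moment exactly one up is executed at $d_r$. For $2\le u\le r$, the ups at $d_{u-1}$ exceed the downs at $d_u$ by one. The last instruction used at each level is an up. By induction on $i$, list $i$ is therefore read exactly as far as its $Z_i$-th up. Finally, $N_i(Z_i)\ge\max(Z_i,Z_{i+1})$.

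(ii) Generate the outcomes from uniform variables, so that raising a rate only turns non-toxicities into toxicities. This creates no new up and removes no down, so it cannot decrease any $N_i(z)$ or $D_i(z)$. By induction it cannot decrease any $Z_i$, nor the sum in (i). Adding lists at the bottom only adds terms. Thus $G_m(t)\le\Pr(\tau^\flat>t)$.

Conversely, take $F_m=p$ and $F_u=a-(m-u)\gamma$ for $u<m$. This curve is admissible for small $\gamma>0$. The event $\{\tau>t\}$ depends on finitely many outcomes, so its probability tends to $\Pr(\tau^\flat>t)$ as $\gamma\to0$.
\end{proof}

\subsection{A Single Level}

The rest of this section concerns the interval design. It uses only $p/2\le a\le p$ and $a<b<1$.

\begin{lemma}\label{lem:tail}
At a level with rate $a$, for all $z\ge1$ and $t>0$,
\[
c\min\bigl(1,\sqrt{z/t}\bigr)\le\Pr\bigl(N(z)>t\bigr)\le C\sqrt{z/t}.
\]
The upper bound also holds at every smaller rate.
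\end{lemma}

\begin{proof}
Let $S_j\equiv\sum_{k\le j}(Y_k-a)$, so that instruction $j$ is an up exactly when $S_j\le0$. Put
\[
\alpha_k\equiv\Pr(S_1,\dots,S_k\le0),\qquad \beta_k\equiv\Pr(S_1,\dots,S_k>0),\qquad \alpha_0=\beta_0=1.
\]
By Sparre Andersen's theorem \citep[Section XII.8]{Feller71}, exactly $k$ of $S_1,\dots,S_n$ are nonpositive with probability $\alpha_k\beta_{n-k}$. Hence for $n\ge z$,
\begin{equation}\label{eq:SA}
\Pr\bigl(N(z)>n\bigr)=\sum_{k<z}\alpha_k\beta_{n-k}.
\end{equation}
It is classical that $\alpha_k$ and $\beta_k$ are of order $(k+1)^{-1/2}$. We check that this is uniform in $a$.

By time reversal, $S_k=\max_{0\le j\le k}S_j$ with probability at least $\beta_k$. A toxicity then raises the maximum by $1-a$. With Doob's inequality this gives
\[
a(1-a)\,n\beta_{n-1}\le a(1-a)\sum_{k<n}\beta_k\le\E\max_{0\le j\le n}S_j\le\sqrt n.
\]
The same argument applies to $-S$, so $\alpha_k,\beta_k\le C(k+1)^{-1/2}$. Next consider the identity $\sum_{k=0}^n\alpha_k\beta_{n-k}=1$ for $n=Lj$. If $L$ is a large enough constant, the terms with $k<j$ or $k>n-j$ total at most $1/2$. Every other term is at most $\alpha_j\beta_j$. So $\alpha_j\beta_j\ge c/j$, and the upper bounds then give $\alpha_j,\beta_j\ge c(j+1)^{-1/2}$.

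Thus (\ref{eq:SA}) is of order $\sqrt{z/n}$ for $n\ge2z$. This proves the lemma for $t\ge2z$, and smaller $t$ follow by monotonicity. Smaller rates follow from the coupling in Lemma~\ref{lem:chain}.
\end{proof}

Let $B$ be a standard Brownian motion. By L\'evy's arcsine law, the fraction $A$ of $[0,n]$ on which $B$ is positive has the $\mathrm{Beta}(\frac12,\frac12)$ distribution. In particular $A$ falls in any interval of length $\eta$ with probability at most $C\sqrt\eta$. The variable
\[
\xi\equiv\log\frac{A}{1-A}
\]
is symmetric, has variance $\pi^2$, and satisfies $\Pr(\xi>s)=\frac2\pi\arctan e^{-s/2}\le e^{-s/2}$. The next lemma says that a step of $\log Z_i$ is nearly a copy of $\xi$, provided that $Z_i$ is large but still too small to reveal the level's true rate.

\begin{lemma}\label{lem:step}
Consider a level with rate $f\in[b-\varepsilon,a]$, where $\varepsilon\le p/4$. Let $1\le z\le\varepsilon^{-2}$ and $J\equiv\log\{(1+D(z))/z\}$. Then $\Pr(J>s)\le Ce^{-s/2}$ for all $s$, and
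\begin{equation}\label{eq:wass}
\int_{-\infty}^\infty\bigl|\Pr(J>s)-\Pr(\xi>s)\bigr|\,ds\le C(1+\log z)\left\{z^{-1/36}+(\varepsilon^2z)^{1/12}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
The tail bound follows from $1+D(z)\le N(z)$ and Lemma~\ref{lem:tail}.

Let $\sigma^2\equiv f(1-f)\ge p/8$. By Skorokhod's embedding \citep[Theorem 37.7]{Billingsley95}, we may write $\sum_{k\le j}(Y_k-f)=\sigma B(T_j)$. Here the $T_j$ are stopping times with i.i.d.\ increments of mean $1$ and variance at most $C$. For $t\in(j-1,j]$,
\[
\E\{B(T_j)-B(t)\}^2=\E|T_j-t|\le C\sqrt j.
\]
Suppose that $\sigma|B(t)|>\varepsilon j+j^{1/3}$ and $\sigma|B(T_j)-B(t)|\le j^{1/3}$. Then instruction $j$ is a down if $B(t)>0$, and an up if $B(t)<0$. These two conditions fail with total probability at most $C(\varepsilon j+j^{1/3})/\sqrt t+Cj^{-1/6}$. Let $K_n^\uparrow$ and $K_n^\downarrow$ count the ups and downs among the first $n$ instructions. Integrating over $t\in(0,n]$, we get
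\begin{equation}\label{eq:couple}
\E\bigl|K_n^\downarrow/n-A\bigr|+\E\bigl|K_n^\uparrow/n-(1-A)\bigr|\le C\rho_n,\qquad \rho_n\equiv n^{-1/6}+\varepsilon\sqrt n.
\end{equation}

Take an integer $k\ge1$, and put $n=z+k$ and $\eta=\rho_n^{2/3}$. Except with probability $C\rho_n^{1/3}$, both differences in (\ref{eq:couple}) are at most $\eta$ in absolute value. In that case $A>k/n+\eta$ implies $K_n^\downarrow>k$ and $K_n^\uparrow<z$, hence $D(z)\ge k$. Similarly $A<k/n-\eta$ implies $K_n^\downarrow<k$ and $K_n^\uparrow>z$, hence $D(z)<k$. Therefore
\begin{equation}\label{eq:kolm}
\Bigl|\Pr\bigl(D(z)\ge k\bigr)-\Pr\Bigl(A>\frac{k}{z+k}\Bigr)\Bigr|\le C\rho_n^{1/3}.
\end{equation}

For $s\ge-\log z$, the event $\{J>s\}$ equals $\{D(z)\ge k\}$ with $k=\lfloor ze^s\rfloor$. The ratio $k/(z+k)$ is within $1/z$ of $e^s/(1+e^s)$, and $z\le n\le z(1+e^s)$. So by (\ref{eq:kolm}) the integrand in (\ref{eq:wass}) is at most $C\omega\max(1,e^{s/6})$, where $\omega\equiv z^{-1/18}+(\varepsilon^2z)^{1/6}\le2$.

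The range $-\log z\le s\le0$ thus contributes at most $C\omega\log z$. For $s>0$ the integrand is also at most $Ce^{-s/2}$. It is therefore at most the geometric mean $C\sqrt\omega\,e^{-s/6}$ of the two bounds, and this range contributes at most $C\sqrt\omega$. For $s<-\log z$ we have $\Pr(J>s)=1$, and the contribution is at most $2z^{-1/2}$. Adding the three parts gives (\ref{eq:wass}).
\end{proof}

\subsection{Many Levels}

Write $M\equiv\max_{0\le t\le1}|B(t)|$. We close the preliminaries by showing that $\log Z_i$ behaves like a reflected random walk.

\begin{lemma}\label{lem:reflect}
(i) Let $\ell\to\infty$, allowing $a,b,h,\varepsilon$ and the rates to depend on $\ell$. Suppose that $h/\sqrt\ell\to x\in(0,\infty)$, that $\varepsilon^2e^h\le\ell^{-24}$, and that lists $0,\dots,\ell-1$ have rates in $[b-\varepsilon,a]$. Then
\[
\Pr\Bigl(\max_{i\le\ell}\log Z_i\ge h\Bigr)\to\Pr(\pi M>x).
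\]

(ii) There are $\varepsilon_0,c>0$, depending only on $p$, with the following property. For $0<\varepsilon\le\varepsilon_0$ put
\[
\ell_\varepsilon\equiv\lceil\log^2(1/\varepsilon)\rceil,\qquad z_\varepsilon\equiv\varepsilon^{-2}\ell_\varepsilon^{-24}.
\]
If lists $i,\dots,i+\ell_\varepsilon-1$ have rates in $[b-\varepsilon,a]$, then given the earlier lists, $\max_{i\le j\le i+\ell_\varepsilon}Z_j\ge z_\varepsilon$ with probability at least $c$.
\end{lemma}

\begin{proof}
(i) Put $V_i\equiv\log Z_i\ge0$. Let $\nu$ be the first $i\le\ell$ with $V_i\ge h$, or $\ell$ if there is none. The claim concerns only the law of the chain. We may therefore generate each step by applying its conditional quantile function to a fresh uniform variable. Applying the quantile function of $\xi$ to the same variables gives i.i.d.\ copies $\xi_0,\xi_1,\ldots$, and we write
\[
V_{i+1}=V_i+\xi_i+\delta_i.
\]
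Let $\E_i$ denote expectation given the first $i$ uniform variables. Under this coupling $\E_i|\delta_i|$ is the integral in (\ref{eq:wass}). Since $(1+h)(\varepsilon^2e^h)^{1/12}=o(1/\ell)$, for large $\ell$ we have
\begin{equation}\label{eq:err}
\E_i|\delta_i|\le C(1+V_i)e^{-V_i/36}+1/\ell\qquad\text{on }\{i<\nu\}.
\end{equation}
By the tail bound in Lemma~\ref{lem:step}, the largest upward step $J^*\equiv\max_{i<\nu}(V_{i+1}-V_i)^+$ satisfies $\E J^*\le C\log\ell$.

We first show that the chain spends little time near zero, where (\ref{eq:err}) is not small. For a constant $y_0\ge0$ to be chosen, let
\[
\varphi(y)\equiv\sqrt{1+\{(y-y_0)^+\}^2}-1.
\]
This function is convex and $1$-Lipschitz, and $\varphi''(y)=\{1+(y-y_0)^2\}^{-3/2}$ for $y>y_0$. For $y\ge y_0$, restricting the nonnegative integrand below to $1\le\xi\le2$ gives
\[
\E\varphi(y+\xi)-\varphi(y)=\E\{\varphi(y+\xi)-\varphi(y)-\varphi'(y)\xi\}\ge c_1(1+y)^{-3},
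\]
with $c_1>0$ independent of $y_0$. Choose $y_0$ so that the term $C(1+y)e^{-y/36}$ in (\ref{eq:err}) is at most $\frac12c_1(1+y)^{-3}$ for all $y\ge y_0$.

If $V_i<y_0$, then $\varphi(V_i)=0$. With probability at least $c$, list $i$ begins with $\lceil e^{y_0+1}\rceil$ toxicities. These are all downs, and they force $\varphi(V_{i+1})\ge\sqrt2-1$. Whether or not $V_i<y_0$, we conclude that
\[
\E_i\varphi(V_{i+1})-\varphi(V_i)\ge c(1+V_i)^{-3}-1/\ell\qquad\text{on }\{i<\nu\}.
\]
Summing over $i$ and using $\varphi(V_\nu)\le h+J^*$, we obtain $\E\sum_{i<\nu}(1+V_i)^{-3}=O(\sqrt\ell)$. Put $y_1\equiv\log^2\ell$, and call step $i$ {\it low} if $i<\nu$ and $V_i\le y_1$. The expected number of low steps is then $O(\sqrt\ell\log^6\ell)=o(\ell)$.

Let $W_i\equiv\sum_{j<i}\xi_j$, and let $W_i'$ be the same sum with the low steps omitted. The difference is a martingale, so Doob's inequality gives
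\begin{equation}\label{eq:omit}
\E\max_{i\le\ell}(W_i-W_i')^2=o(\ell).
\end{equation}
Let $\Delta$ be the sum of $|\delta_i|$ over the steps $i<\nu$ that are not low. By (\ref{eq:err}), $\E\Delta=O(1)$. We claim that for all $i\le\nu$,
\begin{equation}\label{eq:sandwich}
\Bigl|V_i-\bigl(W_i'-\min_{k\le i}W_k'\bigr)\Bigr|\le y_1+J^*+\Delta.
\end{equation}

To bound $V_i$ from below, fix $k\le i$ and split the low steps in $[k,i)$ into maximal consecutive stretches. Each stretch starts at a value at most $y_1$ and ends above $y_1$, unless it is cut off at time $i$, in which case it loses at most $y_1$. Hence
\[
V_i\ge V_i-V_k\ge W_i'-W_k'-\Delta-y_1.
\]
To bound $V_i$ from above we may assume $V_i>y_1$. Let $k-1$ be the last low step before $i$; one exists because $V_0=0$. Then $V_k\le y_1+J^*$ and $V_i\le V_k+W_i'-W_k'+\Delta$. This proves (\ref{eq:sandwich}).

Put $R_i\equiv W_i-\min_{k\le i}W_k$. By (\ref{eq:omit}) and (\ref{eq:sandwich}), $\Gamma\equiv\max_{i\le\nu}|V_i-R_i|$ satisfies $\Gamma/\sqrt\ell\to0$ in probability. If the chain reaches $h$ by time $\ell$, then $\max_{i\le\ell}R_i\ge h-\Gamma$. If it does not, then $\nu=\ell$ and $\max_{i\le\ell}R_i<h+\Gamma$. By Donsker's theorem, and L\'evy's theorem that $B$ minus its running minimum is distributed as $|B|$, the variable $\max_{i\le\ell}R_i/\sqrt\ell$ converges in law to $\pi M$. That law has no atoms, and (i) follows.

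(ii) The maps in (\ref{eq:chain}) are nondecreasing, so it suffices to treat $Z_i=1$. Along any sequence of such configurations with $\varepsilon\to0$, part (i) applies with $\ell=\ell_\varepsilon$, $h=\log z_\varepsilon$ and $x=2$. So the probability tends to $\Pr(\pi M>2)>0$ uniformly as $\varepsilon\to0$.
\end{proof}

\section{Interval-Design Escalation Time}\label{sec:interval}

\begin{theorem}\label{thm:worst}
Consider interval designs as in Definition~\ref{def:designs}, with endpoints that may depend on $m$, and let $m\to\infty$.

(i) If $\log(1/w)/\sqrt m\to\lambda\in(0,\infty]$, then
\[
G_m\bigl(e^{x\sqrt m}\bigr)\to
\begin{cases}
\Pr(\pi M>x),&0<x<2\lambda,\\
0,&x>2\lambda.
\end{cases}
\]

(ii) If $\log(1/w)/\sqrt m\to0$, then
\[
G_m\bigl((m/w)^x\bigr)\to
\begin{cases}
1,&0<x<2,\\
0,&x>2.
\end{cases}
\]

(iii) Whatever the widths, $\limsup G_m(e^{x\sqrt m})\le\Pr(\pi M>x)$ for every $x>0$. Moreover, for every $m$ and $t>0$,
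\begin{equation}\label{eq:upper}
G_m(t)\le\frac{Cm}{w\sqrt t}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chain} we may work with $\tau^\flat$, so there are $m-1$ lists, all of rate $a=b-w$.

We begin with (\ref{eq:upper}). By Hoeffding's inequality, the expected number of downs in an entire list is at most $\sum_{j\ge1}e^{-2w^2j}\le1/(2w^2)$. Hence $\E Z_i\le2/w^2$ for every $i$. Since list $i$ is independent of $Z_i$, Lemma~\ref{lem:tail} and Jensen's inequality give $\Pr(N_i(Z_i)>s)\le C/(w\sqrt s)$. Integrating, $\E\min\{N_i(Z_i),t\}\le C\sqrt t/w$. If $\tau^\flat>t$, these truncated terms sum to at least $t$, and Markov's inequality gives (\ref{eq:upper}). This settles the case $x>2\lambda$ of (i) and the case $x>2$ of (ii).

(i) Let $0<x<2\lambda$. Lemma~\ref{lem:reflect}(i) applies with $\ell=m-1$, $\varepsilon=w$ and any $h=x\sqrt m+O(\log m)$. Taking $h=x\sqrt m+1$ and using $\tau^\flat\ge\max_iZ_i$, we get
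\[
\liminf\Pr\bigl(\tau^\flat>e^{x\sqrt m}\bigr)\ge\Pr(\pi M>x).
\]
Now take $h=x\sqrt m-5\log m$. If $\tau^\flat>e^{x\sqrt m}$, then either $\max_i\log Z_i\ge h$, or some $i$ has $Z_i<e^h$ and $N_i(Z_i)>m^4e^h$. The probability of the first event tends to $\Pr(\pi M>x)$. By Lemma~\ref{lem:tail}, that of the second is at most $m\cdot Cm^{-2}$.

(ii) Let $0<x<2$ and $t=(m/w)^x$. If $w\le\varepsilon_0$, put $\ell=\ell_w$ and $z=z_w$. Otherwise put $\ell=0$ and $z=1$. Divide the lists into $k\equiv\lfloor(m-1)/(\ell+1)\rfloor$ consecutive blocks of $\ell+1$. Here $k\to\infty$, because $\ell=o(m)$.

Condition on the lists before a given block. With probability at least $c$ the block contains an index $j$ with $Z_j\ge z$; this is Lemma~\ref{lem:reflect}(ii), and is trivial when $z=1$. Whether $j$ is the first such index is determined by the lists before $j$. So Lemma~\ref{lem:tail} applies to list $j$, and gives $N_j(Z_j)>t$ with conditional probability at least $c\min(1,\sqrt{z/t})$. Therefore
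\begin{equation}\label{eq:lower}
\Pr(\tau^\flat\le t)\le\exp\left\{-ck\min\bigl(1,\sqrt{z/t}\bigr)\right\}.
\end{equation}
In both cases $k\sqrt{z/t}\ge c(m/w)^{1-x/2}(\ell+1)^{-13}$ for large $m$. This tends to infinity, since $\ell\le1+\log^2(m/w)$. So (\ref{eq:lower}) tends to zero.

(iii) It remains to prove the first assertion. Lower $b$ to $a+\min(w,e^{-m})$. This only turns some stays into downs, so it cannot decrease $\tau^\flat$. The argument for (i) did not use $b>p$, and now applies with $\lambda=\infty$.
\end{proof}

Two consequences can be read off directly. The second uses $\Pr(\pi M>x)\to1$ as $x\to0$.

\begin{corollary}\label{cor:widths}
(i) For a fixed interval, $G_m(m^x)$ tends to $1$ if $0<x<2$ and to $0$ if $x>2$. For $w=1/m$ the same holds with $4$ in place of $2$.

(ii) If $w=e^{-\sqrt m}$ and $t_m=e^{o(\sqrt m)}$, there are curves satisfying (\ref{eq:cond}) under which, with probability tending to $1$, none of the first $t_m$ subjects receives the MTD.
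\end{corollary}

The worst-case curves are nearly flat along the whole ladder. However, Lemma~\ref{lem:reflect}(ii) needs only about $\log^2(1/\varepsilon)$ levels within $\varepsilon$ of the upper endpoint, and an evenly rising curve on a fine ladder supplies that many.

\begin{theorem}\label{thm:even}
Fix $L\ge1$ and let $m\to\infty$. Consider interval designs with $w\le L/m$, and curves satisfying (\ref{eq:cond}) with $u^*\ge m/L$ and
\[
\frac1{Lm}\le F_{u+1}-F_u\le\frac Lm\qquad\text{for all }u<m.
\]
Then $\log\tau/\log m\to2$ in probability.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:chain}(i) with $r=u^*-1$, and put $\varepsilon=3L(\log m)^3/m$. Since $F_{u^*}>b-w$, for large $m$ the first $\lceil(\log m)^3\rceil$ lists have rates in $[b-\varepsilon,a]$. They contain a number of disjoint blocks of length $\ell_\varepsilon$ that tends to infinity. By Lemma~\ref{lem:reflect}(ii), with probability tending to $1$,
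\[
\tau\ge\max_iZ_i\ge z_\varepsilon=m^{2-o(1)}.
\]

For the upper bound, let $Q_i$ be the total number of instructions in list $i$ that are not ups. For $i\ge1$ the rate of list $i$ is at most $a-i/(Lm)$, so Hoeffding's inequality gives $\E Q_i\le L^2m^2/(2i^2)$. We have $N_i(Z_i)\le Z_i+Q_i$ and $Z_{i+1}\le1+Q_i$, and also $Z_1\le N_0(1)$. Hence
\[
\tau\le2N_0(1)+m+2\sum_{i\ge1}Q_i.
\]
The first term is bounded in probability by Lemma~\ref{lem:tail}, and the last has expectation $O(m^2)$.
\end{proof}

\section{Narayana-Design Escalation Time}\label{sec:narayana}

For interval designs, the rate $e^{x\sqrt m}$ requires an exponentially narrow interval. The Narayana design reaches that rate as it stands, and for it the resemblance to Sinai's walk is an exact identity. Call ups and downs {\it moves}; a down at $d_1$ counts as a move although it leaves the level unchanged.

\begin{lemma}\label{lem:CF}
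In a Narayana list of rate $1/2$, the first $n$ moves use at most $2n$ subjects. The number of ups among them has the law of a $\mathrm{Binomial}(n,A)$ variable with $A\sim\mathrm{Beta}(\frac12,\frac12)$.
\end{lemma}

\begin{proof}
The sums $\sum_{k\le j}(2Y_k-1)$ form a simple symmetric random walk. The moves are exactly its steps away from zero: ups on the negative side, downs on the positive side. At all times these are at least half of the steps, which is the first claim.

An excursion from zero of length $2k$ contains $k$ steps away from zero, all on the same side. So if each move is written twice, the sequence of moves becomes the sequence of sides on which the walk's successive steps lie. The number of ups among the first $n$ moves is thus half the number of the first $2n$ steps that lie on the negative side. By the discrete arcsine law \citep[Section III.4]{Feller68}, it equals $k$ with probability $\gamma_k\gamma_{n-k}$, where
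\[
\gamma_k\equiv4^{-k}\binom{2k}{k}=\frac{\Gamma(k+1/2)}{\sqrt\pi\,k!}.
\]
By the Beta integral, $\gamma_k\gamma_{n-k}=\binom nk\E\{A^k(1-A)^{n-k}\}$.
\end{proof}

By {\it Sinai's walk in an arcsine environment} we mean the following process on $\{1,2,\ldots\}$, started at $1$. Draw i.i.d.\ $\mathrm{Beta}(\frac12,\frac12)$ variables $A_1,A_2,\ldots$ once and for all. From $u$, move up with probability $A_u$ and otherwise down, where a down at $1$ stays in place. Its law is averaged over the $A_u$.

\begin{theorem}\label{thm:narayana}
(i) Run the Narayana design on an unbounded ladder with all rates equal to $1/2$. For each fixed $n$, consider the level after $n$ moves, together with the numbers of ups and downs executed at every level. Their joint law is the same as for Sinai's walk in an arcsine environment after $n$ steps.

(ii) For the Narayana design, $G_m(e^{x\sqrt m})\to\Pr(\pi M>x)$ as $m\to\infty$, for every $x>0$.
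\end{theorem}

\begin{proof}
(i) Both processes are driven by independent lists of moves. Fix an endpoint $v$, and numbers $r_u$ of ups and $s_u$ of downs at each level $u$, that arise from some path of $n$ moves. We claim that these values occur if and only if both of the following hold:
\begin{itemize}
\item for each $u$, the first $r_u+s_u$ moves at $u$ contain $r_u$ ups;
\item for each $u\ne v$ with $r_u+s_u>0$, the last of these moves points towards $v$.
\end{itemize}
Necessity is clear. For sufficiency, call these moves prescribed, and count the start as an arrival at level $1$. The prescribed arrivals equal the prescribed departures at every level except $v$, where they exceed them by one. Run the process until it needs a move that is not prescribed. It is then at a level whose arrivals exceed its prescribed departures. So it is at $v$, and all prescribed arrivals at $v$ have been used.

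It follows that each neighbor of $v$ has used its last prescribed move, if it has any, and hence all of them. Since its arrivals equal its departures, all its prescribed arrivals have been used as well. Proceeding outwards from $v$, every prescribed move has been used, which proves the claim.

The probability of the given values is therefore a product over levels. Let $U_j$ count the ups among a list's first $j$ moves. The factor at $v$ is $\Pr(U_{r_v+s_v}=r_v)$. The factor at $u<v$ is
\[
\Pr(U_{r_u+s_u}\ge r_u)-\Pr(U_{r_u+s_u-1}\ge r_u),
\]
and the factor at a visited level $u>v$ is the analogous expression for downs. Only the law of each single $U_j$ enters. By Lemma~\ref{lem:CF}, these laws agree for the two processes.

(ii) By Lemma~\ref{lem:chain} we may take all rates equal to $1/2$. Lemma~\ref{lem:CF} gives $N(z)\le2\{z+D(z)\}$, and for $n\ge z$,
\[
\Pr\bigl(z+D(z)>n\bigr)=\sum_{k<z}\gamma_k\gamma_{n-k}.
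\]
Since $\gamma_k\le(k+1)^{-1/2}$, the upper bound of Lemma~\ref{lem:tail} holds.

Next let $K_n^\uparrow,K_n^\downarrow$ count ups and downs among the first $n$ moves. By Lemma~\ref{lem:CF} and symmetry, $K_n^\downarrow$ can be coupled with an arcsine variable $A$ so as to be conditionally $\mathrm{Binomial}(n,A)$. Then (\ref{eq:couple}) holds with right side $n^{-1/2}$. Deleting the stays does not change $D(z)$, so the rest of that proof yields Lemma~\ref{lem:step} with $\varepsilon=0$, for all $z$.

The proof of Lemma~\ref{lem:reflect}(i) used only Lemma~\ref{lem:step} and the fact that an initial run of toxicities is a run of downs. It therefore holds here with $\varepsilon=0$. The proof of Theorem~\ref{thm:worst}(i) now applies for every $x>0$.
\end{proof}

\begin{corollary}\label{cor:range}
In the setting of Theorem~\ref{thm:narayana}(i), let $H_n$ be the index of the highest level given to the first $n$ subjects. Then $H_n/(\log n)^2$ converges in law to $(\pi M)^{-2}$.
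\end{corollary}

\begin{proof}
Fix $s>0$ and put $m=\lceil s(\log n)^2\rceil$. By Lemma~\ref{lem:chain}, $\Pr(H_n\ge m)=1-G_m(n-1)$. Since $\log(n-1)/\sqrt m\to s^{-1/2}$ and the limit law is continuous, this tends to $\Pr(\pi M\le s^{-1/2})$.
\end{proof}

\section{Comparison with a Short-Memory Design}\label{sec:short}

The biased-coin design \citep{DurhamFlournoy94} moves down after a toxicity. After a non-toxicity it moves up with probability $p/(1-p)$, and otherwise stays. A standard birth-and-death calculation bounds its escalation time. Take any strictly increasing curve, and let $t_u$ be the mean passage time from $d_u$ to $d_{u+1}$, with $t_0=0$. For $u<u^*$ we have $F_u<p$, so the probability of moving up is at least $p$. Conditioning on the first step gives $t_u\le(1+F_ut_{u-1})/p$, and therefore
\[
\E\tau=\sum_{u<u^*}t_u\le\sum_{u<u^*}\frac1p\sum_{k=0}^{u-1}\Bigl(\frac{F_u}{p}\Bigr)^k\le\sum_{u<u^*}\min\Bigl(\frac up,\ \frac1{p-F_u}\Bigr).
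\]
This is at most $m^2/(2p)$ for every curve. On the curves of Theorem~\ref{thm:even} we have $p-F_{u^*-1-i}\ge i/(Lm)$, so it is $O(m\log m)$. The corresponding orders for the interval design of width $1/m$ are $m^{4+o(1)}$ and $m^{2+o(1)}$.

\section{Discussion}

\subsection{The Source of the Delay}

When a level's rate is close to the interval, its cumulative frequency stays on one side for long stretches. By the arcsine law, the proportion of ups among its decisions does not concentrate until the sample is large enough to reveal the true rate. Until then each level acts like a coin with a random bias, and the biases multiply along the ladder. Sinai's walk is slowed by a random environment fixed in advance. Here the levels may be identical, and the design's memory supplies the randomness. This gives one precise form to the feedback that \citet{OronEtAl09} describe in their discussion. As Section~\ref{sec:prelim} showed, weighted isotonic regression does not relieve it for interval designs.

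\subsection{Implications for Interval Width}

Condition (\ref{eq:cond}) favors narrow intervals on fine ladders, since only one level may lie in the interval. Theorem~\ref{thm:worst} shows what narrowing costs. As long as $\log(1/w)=o(\sqrt m)$, the worst-case escalation time is $(m/w)^{2+o(1)}$, so the exponent in the guarantee (\ref{eq:upper}) cannot be improved. For narrower intervals the cost eventually stops growing, at the value attained by the Narayana design.

\subsection{Limitations}

Apart from the bound (\ref{eq:upper}) and the identity in Theorem~\ref{thm:narayana}(i), our main results are asymptotic in $m$, whereas Phase~I trials have few levels. They delimit what can be proved from (\ref{eq:cond}), and are not predictions for a particular trial. For narrow intervals, the levels that hold the design back have rates close to $p$. The delay thus matters when reaching the higher dose is important in itself, and much less when only the toxicity rate is. Finally, (\ref{eq:upper}) and (\ref{eq:lower}) leave a gap of a power of $\log(1/w)$, which we have not closed.

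\end{document}
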